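# Online Learning with Feedback Graphs: A Short Proof of the Shape of Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with a feedback graph, playing one of $N$ actions reveals the losses of its out-neighbors. Kocák & Carpentier (2023) identified the minimax regret for every graph and horizon, up to polylogarithmic factors in $N$, through two problem complexities $Q^*$ and $R^*$. Their proof partitions the actions by weight and by degree, splits each part using a family of linear programs, and builds dominating sets for the pieces. We give a short, self-contained proof that uses one greedy exploration rule and one double-counting argument in place of this construction. The result is also sharper: the minimax regret lies between $Q^*/64$ and $72\log_2(2N)\,Q^*$. The upper bound is attained in polynomial time and improves $O(R^*\log^{10}N)$ to $O(R^*\log N)$.

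## 1. Introduction

We study a game of $T$ rounds with $N\ge2$ actions. An oblivious adversary fixes losses $\ell_{t,i}\in[0,1]$ in advance. In round $t$ the learner chooses an action $i_t$, pays $\ell_{t,i_t}$, and sees some of that round's losses. Its regret is

$$R_T\triangleq\max_{j\in[N]}\mathbb E\Big[\sum_{t\in[T]}(\ell_{t,i_t}-\ell_{t,j})\Big].$$

The minimax regret is the smallest worst-case value of $R_T$ that a learner can guarantee. It depends on which losses are seen.

**Full-information and bandit feedback.** When all losses are seen, exponential weights give regret $O(\sqrt{T\log N})$ (Cesa-Bianchi & Lugosi, 2006). When only the incurred loss is seen, the INF algorithm gives $O(\sqrt{NT})$ (Audibert & Bubeck, 2010). Our learner uses the polynomial weights of INF.

**Graph feedback.** Mannor & Shamir (2011) let a graph determine the observations. For long horizons the rate is $\sqrt{\alpha T}$ up to logarithms, where $\alpha$ is the independence number (see also Alon et al., 2015). Zimmert & Lattimore (2019) removed a $\log T$ factor by running INF with an exponent of order $\log N$, and we adopt this choice. Eldowa et al. (2023) refined the logarithms for undirected graphs. Like them, we tune by restarting when a computable variance becomes too large. Chen et al. (2021) used fractional domination for weakly observable graphs. The closest work is that of Kocák & Carpentier (2023), who characterized the regret at *every* horizon. We know of no other proof of their result.

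**Partial monitoring.** In this more general setting, Lattimore & Szepesvári (2020) choose the sampling distribution by optimizing a one-round regret bound. Zhang et al. (2023; 2026) use related rules for contextual and small-loss problems with feedback graphs. Our rule is in the same spirit. It greedily increases a weighted sum of logarithms, the objective of Eisenberg & Gale (1959). Coordinate steps on a logarithmic potential were used to control variances in contextual bandits by Agarwal et al. (2014).

### 1.1 Contribution

We prove both halves of the characterization, for all directed graphs with self-loops and all horizons. Both halves go through one covering condition. A learner with small regret yields cheap covers (Section 3), and cheap covers yield a learner with small regret (Section 4).

The main simplification is that **the learner never has to find the covers**. It only ensures that no single action observes too much of the variance of its loss estimates. The existence of cheap covers then bounds the whole variance (Lemma 4.3).

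Our learner differs from the Exp3-EX algorithm of Kocák & Carpentier, and we make no claim about Exp3-EX itself. It takes the same input, also runs in polynomial time, and has a stronger guarantee. Apart from elementary inequalities, we use only Pinsker's inequality and the chain rule for relative entropy without proof.

## 2. Problem Setting

The learner knows $T$ and a directed graph $G=(V,E)$ on $V=[N]$ that contains every self-loop. Playing $v$ reveals the loss of each $i$ with $(v,i)\in E$. Throughout, $\log$ is the natural logarithm and

$$m\triangleq 1+\log_2N\ge2 .$$

### 2.1 Auxiliary Definitions and Statements

Let $N_v^{out}\triangleq\{i:(v,i)\in E\}$ and $N_i^{in}\triangleq\{v:(v,i)\in E\}$. For a vector $x$ and a set $A$, write $x(A)\triangleq\sum_{i\in A}x_i$.

A set $D$ *dominates* $B$ if $B\subseteq\bigcup_{v\in D}N_v^{out}$. We write $\delta^A(B)$ for the least size of such a set $D\subseteq A$. We mostly work with the fractional version of this notion.

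**Definition 2.1.** A *cover* of $I\subseteq V$ is a vector $x\in\mathbb R_+^N$ such that $x(N_i^{in})\ge1$ for all $i\in I$.

If $x$ covers $I$, then for every $U\subseteq I$ and $\mu\in\mathbb R_+^N$,

$$\mu(U)\le\sum_{i\in U}\mu_i\,x(N_i^{in})=\sum_{v\in V}x_v\,\mu(N_v^{out}\cap U).\tag{1}$$

### 2.2 Bounds by Kocák & Carpentier (2023)

Their two problem complexities are

$$R^*\triangleq\max_{I\subseteq V}\min_{J\subseteq I}\max\Big\{\delta^I(J)^{1/2}T^{1/2},\ \delta^V(I\setminus J)^{1/3}T^{2/3}\Big\},$$

$$Q^*\triangleq\max_{I\subseteq V}\sup_{0<\Delta\le1/2}\min\Big\{T\Delta,\ \inf_\pi\big[T\Delta\,\pi(I)+T\pi(V\setminus I)\big]\Big\}.$$

Here $\pi\in\mathbb R_+^N$ ranges over the vectors with $\pi(V)\le1$ and $T\pi(N_i^{in})\ge\Delta^{-2}$ for all $i\in I$. An empty infimum is $+\infty$.

Their Theorem 3.1 states that every learner can be forced to incur regret $Q^*/2^7$, and that $Q^*\ge R^*/(10\log N)$. Their Theorem 4.4 gives a polynomial-time learner with

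$$R_T\le24\times10^4\,\log^5(N)\,D_N\,R^*,$$

where $D_N\ge m$ is an explicit factor of order $\log^5N$.

The comparison $Q^*\ge R^*/(10\log N)$ needs a truncation, because $Q^*\le T/2$. For example, if $T=1$ and $G$ has only self-loops, then $R^*\ge(N/2)^{1/3}$ while the regret is at most $1$. We make this truncation explicit.

### 2.3 Problem Complexity

Think of $I$ as a set of actions with gap $\Delta$, while all other actions have a gap of order $1$. A play outside $I$ is then about $1/\Delta$ times as expensive as a play inside.

**Definition 2.2.** For $\Delta\in(0,1/2]$, the *cost* of a cover $x$ of $I$ is $x(I)+x(V\setminus I)/\Delta$. Let

$$\tau(\Delta)\triangleq\max_{I\subseteq V}\ \min_{x\text{ covers }I}\Big[x(I)+\frac{x(V\setminus I)}{\Delta}\Big].$$

We call $\Delta$ *affordable* if $\tau(\Delta)\le T\Delta^2$.

The function $\tau$ is non-increasing and at least $1$. The next lemma says that $Q^*/T$ is the threshold at which gaps become affordable.

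**Lemma 2.3.** We have $0<Q^*\le T/2$, and the following hold.

(a) Let $\Delta\in(0,1/2]$. If $\Delta$ is affordable, then $Q^*\le T\Delta$. Otherwise $Q^*\ge T\Delta$.

(b) $\min\{R^*/\sqrt m,\ T/2\}\le Q^*\le2R^*$.

The proof is in Appendix A. Part (b) serves only to restate our results in terms of $R^*$.

## 3. Lower Bound

**Theorem 3.1.** For every $G$, every $T$ and every learner, there is a sequence of losses in $\{0,1\}$ on which

$$R_T\ge\frac{Q^*}{64}\ge\frac1{64}\min\Big\{\frac{R^*}{\sqrt m},\frac T2\Big\}.$$

Since $\sqrt m\le10\log N$, this implies the lower bound quoted in Section 2.2, with its necessary truncation.

*Proof idea.* Let the actions in $I$ be fair coins, and give all other actions loss $1$. A good learner rarely plays outside $I$. It must still observe every action in $I$ often, since any of them might be slightly biased. Its expected play counts, rescaled, therefore form a cheap cover of $I$. This is the change of measure of Auer et al. (2002), applied to Bernoulli instances modeled on the Gaussian ones of Kocák & Carpentier. The full proof is in Appendix B.

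## 4. Algorithm

### 4.1 Main Algorithm

The learner keeps cumulative loss estimates $\widehat L$ and a guess $\Delta$ for $Q^*/T$. It turns $\widehat L$ into a distribution $q$, and adds exploration to obtain the sampling distribution $p$. We write

$$P_i\triangleq p(N_i^{in}),\qquad \mathcal V(q,p)\triangleq\sum_{i\in V}\frac{q_i^{1+1/m}}{P_i}$$

for the probability of observing $i$ and for the variance term.

**Algorithm 1.** Start with $\Delta=T^{-1/2}$ and $\widehat L=0$. In each round $t$:

1. Set $\gamma=\min\{m\Delta,1/2\}$ and $\eta=1/(3\gamma T)$. Let $q_i=(\lambda+\eta\widehat L_i)^{-m}$, where $\lambda>-\eta\min_i\widehat L_i$ is the unique number for which $q(V)=1$.
2. Compute $p$ from $q$ and $\gamma$ by Definition 4.1.
3. If $\gamma<1/2$ and $\mathcal V(q,p)>48mT\Delta^2$, then double $\Delta$, reset $\widehat L=0$, and return to Step 1.
4. Play $i_t\sim p$, and add $\hat\ell_{t,i}=\ell_{t,i}\,\mathbb I\{i\in N_{i_t}^{out}\}/P_i$ to each $\widehat L_i$.

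### 4.2 Mixing Distribution and Exploration

The *score* of an action $v$ is

$$\sum_{i\in N_v^{out}}\frac{q_i}{P_i}.$$

It is large when $v$ reveals actions that have substantial weight but are rarely observed. We give the exploration mass to such actions.

**Definition 4.1.** Let $q$ be a positive distribution, let $\gamma\in(0,1/2]$, and put $s=\gamma/(2N)$. Start from $p_i=(1-\gamma)q_i+s$ for all $i$. Then repeat $N$ times: find an action $v$ with the largest current score, and add $s$ to $p_v$.

The output has the form $p=(1-\gamma)q+\gamma u$ for a distribution $u$. In particular, $p\ge q/2$. The next two lemmas, proved in Appendix C, are the core of the argument.

**Lemma 4.2.** For the output of Definition 4.1, every score is at most $2m/\gamma$.

**Lemma 4.3.** Let $\Delta\in(0,1/2]$, and let $q,p$ be positive distributions with $p\ge q/2$. If every score is at most $2/\Delta$, then $\mathcal V(q,p)\le48m\,\tau(\Delta)$.

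### 4.3 Main Upper Bound Theorem

**Theorem 4.4.** For every $G$, every $T$ and every loss sequence, Algorithm 1 satisfies

$$R_T\le72\,m\,Q^*\le144\,m\,R^*.$$

Since $D_N\ge m$ and $24\times10^4\log^5 2>144$, this implies the upper bound quoted in Section 2.2 for every $N\ge2$.

*Proof idea.* By Lemmas 4.2 and 4.3, an affordable guess is never doubled, so $\Delta$ never exceeds $2Q^*/T$. The standard analysis of INF bounds the regret incurred under each guess by $18mT\Delta$, and these bounds form a geometric series. The full proof is in Appendix D.

## 5. Discussion

Theorems 3.1 and 4.4 determine the minimax regret within a factor $O(\log N)$. The two familiar regimes can be read off from $\tau$ using Lemma 2.3(a).

### 5.1 Regime when $T$ is Large

Let $G$ be undirected with independence number $\alpha$. A maximal independent subset of $I$ dominates $I$, so $\tau\le\alpha$. If $I$ is a largest independent set, then (1) with $\mu\equiv1$ gives $\alpha\le x(I)+\alpha\,x(V\setminus I)$ for every cover $x$. Hence $\tau(\Delta)=\alpha$ whenever $\Delta\le1/\alpha$, and $Q^*=\sqrt{\alpha T}$ for $T\ge4\alpha^3$.

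### 5.2 Regime when $T$ is Small

In the motivating example of Kocák & Carpentier, one hub observes $N-1$ otherwise isolated actions. Here $\tau(\Delta)=\min\{N-1,1/\Delta\}$, so

$$Q^*=\min\big\{\sqrt{(N-1)T},\ T^{2/3},\ T/2\big\}.$$

The hub always has the largest score, so every greedy step selects it.

### 5.3 Exploration Distribution

Exp3-EX explores through $\Theta(\log^2N)$ classes of actions. For each class it solves linear programs over a grid of gaps, converts the solutions into splits of the class, and computes dominating sets. A separate approximation argument then compares these sets with the optimal split. Definition 4.1 and Lemmas 4.2 and 4.3 replace all of these steps. One dyadic grouping remains, and it appears only in the analysis.

Definition 4.1 takes $O(N^3)$ arithmetic operations, and there are at most $\log_2T$ restarts in the whole game. As is customary for INF, we treat the scalar equation for $\lambda$ as solved exactly. Since $\lambda+\eta\min_i\widehat L_i\in[1,2]$, bisection yields a distribution within a factor $1+1/T$ of $q$ in $O(\log(mT))$ steps. Using it in Steps 2 and 3 affects only the constant in Theorem 4.4. Indeed, both lemmas hold for any positive distribution, $\mathcal V$ changes by a factor of at most $(1+1/T)^2$, and $\langle q,\ell_t\rangle$ changes by at most $1/T$.

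## A. Proof of Lemma 2.3

In the definition of $Q^*$, any $\pi$ with $\pi(V)>1$ has objective larger than $T\Delta$. The constraint $\pi(V)\le1$ can therefore be dropped. Substituting $x=T\Delta^2\pi$ turns the remaining constraints into those of a cover and gives

$$Q^*=\sup_{0<\Delta\le1/2}\min\{T\Delta,\ \tau(\Delta)/\Delta\}.\tag{2}$$

In particular, $0<Q^*\le T/2$.

**Part (a).** Let $\Delta$ be affordable. For $\Delta'\le\Delta$ we have $T\Delta'\le T\Delta$. For $\Delta'\ge\Delta$ we have $\tau(\Delta')/\Delta'\le\tau(\Delta)/\Delta\le T\Delta$. Hence $Q^*\le T\Delta$. If $\Delta$ is not affordable, its own term in (2) equals $T\Delta$.

**Part (b), upper bound.** We may assume $R^*<T/4$. Put $\Delta=2R^*/T\in(0,1/2)$. By the definition of $R^*$, every $I$ is dominated by a union $D\cup D'$ with $D\subseteq I$, $|D|\le T\Delta^2/4$ and $|D'|\le T\Delta^3/8$. The indicator of this union is a cover of cost at most $|D|+|D'|/\Delta\le T\Delta^2$. So $\Delta$ is affordable, and $Q^*\le2R^*$ by (a).

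**Part (b), lower bound.** We may assume $Q^*<T/2$. Take any $\Delta\in(Q^*/T,1/2]$, which is affordable by (a). Fix $I$, and give $v$ the price $c_v=1$ if $v\in I$ and $c_v=1/\Delta$ otherwise. Some cover $x$ of $I$ has $\sum_vx_vc_v\le T\Delta^2$. We round it greedily, following Chvátal (1979).

Let $U\neq\emptyset$ be the part of $I$ not yet dominated. By (1), $\sum_vx_v|N_v^{out}\cap U|\ge|U|$, so some $v$ satisfies

$$c_v\le T\Delta^2\,\frac{|N_v^{out}\cap U|}{|U|}.$$

Select this $v$, and repeat until $I$ is dominated. The fractions on the right sum to at most $1+\frac12+\dots+\frac1N\le m$. The selected set $D$ therefore satisfies

$$|D\cap I|+|D\setminus I|/\Delta\le mT\Delta^2.$$

Let $J$ be the part of $I$ dominated by $D\cap I$. Then $\delta^I(J)\le mT\Delta^2$ and $\delta^V(I\setminus J)\le mT\Delta^3$. Since $I$ was arbitrary, $R^*\le\sqrt m\,T\Delta$. Letting $\Delta\downarrow Q^*/T$ finishes the proof. ∎

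## B. Proof of Theorem 3.1

The second inequality is Lemma 2.3(b). For the first, put $\varepsilon=Q^*/(16T)\in(0,1/32]$. Suppose that some learner has regret at most $Q^*/64=\varepsilon T/4$ on every binary loss sequence. By averaging, the same bound holds for random binary losses.

**Step 1: The problems.** Fix a nonempty set $I$. Under $\mathbb P_0$, the losses are independent, Bernoulli$(1/2)$ on $I$, and equal to $1$ outside $I$. For $j\in I$, let $\mathbb P_j$ be the same except that action $j$ has mean $1/2-\varepsilon$. Let $T_v$ be the number of plays of $v$, and let $n_v=\mathbb E_0[T_v]$, so that $n(V)=T$.

Under $\mathbb P_0$, each play outside $I$ has expected regret $1/2$. Under $\mathbb P_j$, each play other than $j$ has expected regret at least $\varepsilon$. Hence

$$n(V\setminus I)\le\varepsilon T/2,\qquad \mathbb E_j[T_j]\ge3T/4.\tag{3}$$

**Step 2: Every action in $I$ is observed often.** Action $j$ is observed $n(N_j^{in})$ times in expectation under $\mathbb P_0$. By the chain rule, the laws of the learner's history satisfy

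$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)=n(N_j^{in})\cdot\tfrac12\log\frac1{1-4\varepsilon^2}\le4\varepsilon^2\,n(N_j^{in}).$$

Pinsker's inequality states that $\mathbb E_jf-\mathbb E_0f\le\sqrt{\mathrm{KL}(\mathbb P_0,\mathbb P_j)/2}$ for every $[0,1]$-valued function $f$ of the history. If $n_j\le T/2$, then by (3) the left side is at least $1/4$ for $f=T_j/T$. Thus

$$n_j\le T/2\quad\Longrightarrow\quad n(N_j^{in})\ge\frac1{32\varepsilon^2}.\tag{4}$$

Apply (4) once with $I=V$. Since $N\ge2$, some $j$ has $n_j\le T/2$, and so $T\ge1/(32\varepsilon^2)$.

Now return to an arbitrary $I$. If $n_j>T/2$, the self-loop gives $n(N_j^{in})>T/2\ge1/(64\varepsilon^2)$. Together with (4), this shows that $x=64\varepsilon^2n$ covers $I$.

**Step 3: The cover is cheap.** Let $\Delta=9\varepsilon<1/2$. By (3), the cost of $x$ is at most

$$64\varepsilon^2\,(T+T/18)\le81\varepsilon^2T=T\Delta^2.$$

This holds for every $I$, so $\Delta$ is affordable. Lemma 2.3(a) then gives $Q^*\le9\varepsilon T=\frac9{16}Q^*$, which contradicts $Q^*>0$. ∎

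## C. Proofs for the Exploration Distribution

### C.1 Proof of Lemma 4.2

We track $F=\sum_iq_i\log_2P_i$ over the $N$ greedy steps. Because of the self-loops, $P_i\ge\max\{q_i/2,\ s\}$ at all times. The entropy of $q$ is at most $\log_2N$, so initially $F\ge-\log_2N-1=-m$. At the end $p$ is a distribution, so $F\le0$.

Let $\sigma$ be the largest final score. Scores never increase, so each selected action $v$ has score at least $\sigma$ when it is selected. Since $\log_2(1+y)\ge y$ on $[0,1]$, that step increases $F$ by

$$\sum_{i\in N_v^{out}}q_i\log_2\Big(1+\frac s{P_i}\Big)\ge s\sum_{i\in N_v^{out}}\frac{q_i}{P_i}\ge s\sigma.$$

Therefore $Ns\sigma\le m$, which gives $\sigma\le2m/\gamma$. ∎

### C.2 Proof of Lemma 4.3

Put $\mu_i=q_i/P_i$, so that the score of $v$ is $\mu(N_v^{out})$. Fix an integer $k\ge0$, and let

$$S=\{i:\ 2^{-k-1}<P_i\le2^{-k}\}.$$

We show that $\mu(S)\le16\tau(\Delta)$.

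For $v,i\in S$ we have $q_v\le2p_v$ and $P_v\ge P_i/2$, so $\mu_v\le4p_v/P_i$. Summing over the in-neighbors $v\in S$ of $i$ gives $\mu(N_i^{in}\cap S)\le4$. Counting the edges inside $S$ from both ends,

$$\sum_{v\in S}\mu_v\,\mu(N_v^{out}\cap S)=\sum_{i\in S}\mu_i\,\mu(N_i^{in}\cap S)\le4\mu(S).$$

By Markov's inequality, the set

$$I=\{v\in S:\ \mu(N_v^{out}\cap S)\le8\}$$

has $\mu(I)\ge\mu(S)/2$.

An action in $I$ observes $\mu$-mass at most $8$ in $I$. Any other action observes at most its score, which is at most $2/\Delta$. Applying (1) to a cheapest cover $x$ of $I$ gives

$$\mu(I)\le8\,x(I)+\frac2\Delta\,x(V\setminus I)\le8\tau(\Delta).$$

Hence $\mu(S)\le16\tau(\Delta)$, as claimed.

Finally, $q_i\le2P_i\le2^{1-k}$ on $S$. Summing over $k$,

$$\mathcal V(q,p)=\sum_iq_i^{1/m}\mu_i\le16\tau(\Delta)\sum_{k\ge0}2^{(1-k)/m}=\frac{16\cdot2^{1/m}}{1-2^{-1/m}}\,\tau(\Delta)\le48m\,\tau(\Delta).$$

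The last step uses $2^{1/m}\le3/2$ and $1-2^{-y}\ge y/2$ on $[0,1]$. ∎

## D. Proof of Theorem 4.4

We begin with the standard inequality for polynomial weights (cf. Audibert & Bubeck, 2010; Abernethy et al., 2015). It does not involve the graph, and we prove it for completeness.

**Proposition D.1.** Fix $\eta>0$ and a finite sequence of vectors $\hat\ell_t\in\mathbb R_+^N$. Let $q_t$ be computed as in Step 1 from $\widehat L=\sum_{r<t}\hat\ell_r$. Then for every action $j$,

$$\sum_t\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_{t,j}\big)\le\frac3\eta+\frac{m\eta}2\sum_t\sum_iq_{t,i}^{1+1/m}\,\hat\ell_{t,i}^{\,2}.$$

*Proof.* For $z\in\mathbb R_+^N$, define

$$\Phi(z)=\min_{\lambda>-\min_iz_i}\Big[\lambda+\frac1{m-1}\sum_i(\lambda+z_i)^{1-m}\Big].$$

The bracket is convex in $\lambda$, and its derivative vanishes exactly when the numbers $q_i=(\lambda+z_i)^{-m}$ sum to one. The constraint on $\lambda$ gives $\Phi(z)\ge-z_j$. Taking $\lambda=2$ and using $2^{m-1}=N$ gives $\Phi(0)\le3$.

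For $y\in\mathbb R_+^N$, bound $\Phi(z+y)$ by keeping the $\lambda$ that is optimal for $z$. The second derivative of $a\mapsto a^{1-m}/(m-1)$ is $ma^{-m-1}$, which is decreasing. Taylor's formula therefore yields

$$\Phi(z+y)\le\Phi(z)-\langle q,y\rangle+\frac m2\sum_iq_i^{1+1/m}y_i^2.$$

Take $z=\eta\sum_{r<t}\hat\ell_r$ and $y=\eta\hat\ell_t$, sum over $t$, and divide by $\eta$. ∎

We now prove the theorem. Its second inequality is Lemma 2.3(b). If $Q^*\ge T/(4m)$, the first follows from $R_T\le T$. So assume that $\Delta^*\triangleq Q^*/T<1/(4m)$.

**Bounding the guesses.** Every $\Delta\in(\Delta^*,2\Delta^*]$ is affordable by Lemma 2.3(a), and has $\gamma=m\Delta<1/2$. For such a guess, Lemma 4.2 bounds all scores by $2/\Delta$. Lemma 4.3 then gives

$$\mathcal V(q,p)\le48m\,\tau(\Delta)\le48mT\Delta^2,$$

so Step 3 never doubles it.

The initial guess $T^{-1/2}$ is at most $2\Delta^*$, because $1\le\tau(2\Delta^*)\le T(2\Delta^*)^2$. Doubling cannot jump over the interval $(\Delta^*,2\Delta^*]$. Hence the only possible guesses are the numbers $2^kT^{-1/2}\le2\Delta^*$ with $k\ge0$. They all have $\gamma=m\Delta<1/2$, and their sum is at most $4\Delta^*$.

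**Bounding the regret under one guess.** Fix an action $j$ and one of these values $\Delta$. Let $\mathcal T$ be the random, possibly empty, interval of rounds played with this guess. Write $q_t,p_t$ for the distributions in force at Step 4 of round $t$. For $t\in\mathcal T$, Step 3 ensures that $\mathcal V(q_t,p_t)\le48mT\Delta^2$.

The event $\{t\in\mathcal T\}$ and the vectors $q_t,p_t$ are determined before $i_t$ is drawn. Conditionally on the past,

$$\mathbb E_t[\hat\ell_{t,i}]=\ell_{t,i},\qquad \mathbb E_t[\hat\ell_{t,i}^{\,2}]\le\frac1{P_{t,i}},\qquad \mathbb E_t[\ell_{t,i_t}]\le\langle q_t,\ell_t\rangle+\gamma.$$

Apply Proposition D.1 to the rounds in $\mathcal T$ and take expectations. With $\gamma=m\Delta$ and $\eta=1/(3\gamma T)$, we obtain

$$\mathbb E\Big[\sum_{t\in\mathcal T}(\ell_{t,i_t}-\ell_{t,j})\Big]\le\gamma T+\frac3\eta+\frac{m\eta}2\cdot48mT^2\Delta^2=(1+9+8)\,\gamma T=18mT\Delta.$$

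Summing over the possible guesses gives $R_T\le18mT\cdot4\Delta^*=72\,m\,Q^*$. ∎
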